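# Minimax rates for complementary-label learning without a pointwise gap condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie, Wang and Xie proved that kernel ridge regression (KRR) learns from complementary labels at a polynomial rate if, at every input, the gaps between the true class probabilities are controlled by the observable gaps. We determine what happens when this is required only on average over each cell of a fixed grid. Their other assumptions are kept. The inputs are uniform on a cube, the number of classes is fixed, and the source condition has order $r$ and a radius that is not too small. Uniformly consistent learning is then possible exactly when the kernel has a unique continuation property, which some $C^\infty$ kernels lack. No $C^\infty$ kernel of infinite rank admits a polynomial rate. For the Gaussian kernel, the minimax excess misclassification error from $m$ examples is
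$$\exp\Big(-\big(\tfrac12+o(1)\big)\sqrt{r\log m\,\log\log m}\Big)$$
in every dimension, and KRR attains it. For this kernel we also treat shrinking cells and the removal of the gap condition.

**MR Subject Classification:** 68T05, 68Q32, 62C20, 41A17.

**Keywords:** complementary-label learning, minimax lower bound, kernel ridge regression, quasi-analyticity, Remez inequality.

## §1 Introduction

In complementary-label learning (CLL), an annotator names classes to which an input does not belong. Ishida et al. (2017) [8] studied one uniformly chosen complementary label. Yu et al. (2018) [16] allowed a biased choice, and Feng et al. (2020) [5] allowed several labels per input.

Nie et al. (2024) [14] let the annotator be unknown and depend on the input. They use two conditions on the annotator. The first says that the Bayes class is rejected least often. The second, which we call the gap condition, says that at every input the lead of the Bayes class in true probability is at most $\alpha$ times its lead in acceptance probability. For a $C^\infty$ kernel and a target in its reproducing kernel Hilbert space, they obtain an excess misclassification error of order nearly $m^{-1/4}$ for KRR.

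The gap condition is motivated in [14] by the observation that nearly uniform complementary labels carry little information. It excludes much more than uninformative annotators, since failure on one thin layer of inputs already violates it. One might hope that an averaged condition suffices, especially because the acceptance probabilities are assumed to be smooth.

We show how much is lost. Divide $[0,1]^d$ into cubes of side $1/J$ and require the gap condition only after integration over each cube. In the setting of §2 (uniform inputs, a fixed number of classes, and a large enough source radius), we prove the following.

1. For fixed $J$, the minimax error tends to zero if and only if the kernel has a unique continuation property. For a $C^\infty$ kernel of infinite rank it never decays polynomially (Theorem 4).

2. For fixed $J$, a target in the kernel space and spectral density $e^{-|\sigma\xi|^\beta}$, the minimax error is as follows (Theorem 5). All these kernels satisfy the capacity assumption of [14] with every exponent.

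| Kernel | Minimax excess error |
|---|---|
| $0<\beta<1$ | bounded away from $0$ |
| $\beta=1$ | $\exp\big(-(1+o(1))\sqrt{\tfrac12\log\coth(\pi\sqrt d/(2\sigma J))\cdot\log m}\,\big)$ |
| $\beta>1$ | $\exp\big(-(\tfrac12+o(1))\sqrt{(1-1/\beta)\log m\,\log\log m}\,\big)$ |

3. For the Gaussian kernel we find the rate for every source order and every $J=m^{o(1)}$ (Theorem 5). With no gap condition, Gaussian KRR still converges polynomially for each fixed distribution satisfying the other assumptions. We find the asymptotics of the best exponent as the annotator becomes uninformative (Theorem 6).

The lower bounds hold for all algorithms, and use annotators who never reject the true label. The upper bounds are attained by the classifier of [14] with a suitable regularization parameter.

## §2 Minimax lower bound

Let $X=[0,1]^d$ carry the uniform distribution. We write $|E|$ for volume and $\|\cdot\|_p$ for the norm of $L^p(X)$. There are $n\ge2$ classes, and the true label is $y\in\{e_1,\dots,e_n\}$. The learner sees $m$ independent copies of $(x,\tilde y)$, where $\tilde y\in\{0,1\}^n$ and $\tilde y^{(i)}=0$ means that class $i$ is rejected. Put
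$$f_\rho=\mathbb E(y|x),\qquad \tilde f_\rho=\mathbb E(\tilde y|x),\qquad g_{ij}=\tilde f_\rho^{(i)}-\tilde f_\rho^{(j)}.$$
The misclassification error is $R$, the Bayes classifier is $f_c$, and $S$ maps a score vector to the label of a largest coordinate.

Let $K$ be a Mercer kernel with space $\mathcal H_K$. Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of its integral operator $L_K$, with orthonormal eigenfunctions $\phi_l$. For $r>0$ and $g=\sum a_l\phi_l$, put $\|g\|_{(r)}^2=\sum a_l^2\mu_l^{-2r}$. Thus $\|\cdot\|_{(1/2)}=\|\cdot\|_K$. We recall the assumptions of [14], with pointwise statements understood almost everywhere.

**Assumption 1.** *The vectors $f_\rho(x)$ and $\tilde f_\rho(x)$ each have a unique largest coordinate, with the same index. We write $X_i$ for the set where this index is $i$.*

**Assumption 2.** *For all $i\ne j$, we have $f_\rho^{(i)}-f_\rho^{(j)}\le\alpha g_{ij}$ on $X_i$.*

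**Assumption 3.** *The unit ball of $\mathcal H_K$ has sup-norm metric entropy $O(\eta^{-s})$ at radius $\eta$.*

**Assumption 4.** *For all $i$, we have $\tilde f_\rho^{(i)}\in L_K^r(L^2)$ and $\|\tilde f_\rho^{(i)}\|_{(r)}\le M$.*

If $K\in C^\infty$, the unit ball of $\mathcal H_K$ is bounded in every $C^k(X)$, and Assumption 3 holds for every $s>0$; see Zhou (2003) [17].

Divide $X$ into $J^d$ cubes of side $1/J$, called cells. Integrating Assumption 2 gives the following weaker condition.

**Assumption 2′.** *For every cell $Q$ and all $i\neq j$,*
$$\int_{Q\cap(X_i\cup X_j)}|f_\rho^{(i)}-f_\rho^{(j)}|\le\alpha\int_{Q\cap(X_i\cup X_j)}|g_{ij}|.$$

Let $\mathcal P_J$ be the class of distributions satisfying Assumptions 1, 2′ and 4. For a class $\mathcal P$, define
$$\mathcal R_m(\mathcal P)=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\,[R(\hat f)-R(f_c)],$$
where the infimum is over all learning algorithms. Throughout, we assume that there is a function $b$ with
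$$\|b\|_{(r)}\le M/2,\qquad 2/3\le b\le5/6.\tag{1}$$
Finite sums of eigenfunctions are dense in $\mathcal H_K$. Hence (1) holds for all large $M$ whenever $\mathcal H_K$ is dense in $C(X)$.

Constants $c,C>0$ may depend on $d,K,r,M,n,\alpha$ and may change from line to line. They do not depend on $J$, except in statements where $J$ is fixed.

**Definition 1.** *Let $\mathcal G=\{g\in L_K^r(L^2):\|g\|_{(r)}\le1,\ \|g\|_\infty\le1\}$ and*
$$\omega_J(\varepsilon)=\sup_{g\in\mathcal G}\ \sum_{\text{cells }Q}\min\Big\{\int_Q|g|,\ \big|Q\cap\{|g|\le\varepsilon\}\big|\Big\}.$$

The first term in the minimum is the total true gap that Assumption 2′ permits in a cell, up to a constant. The second is the volume on which this gap can be hidden. The next example hides it there.

**Example 1.** Let $g\in\mathcal G$, $\varepsilon=m^{-1/2}$, $A=\{|g|\le\varepsilon\}$ and $c_0=\min\{1/120,M/4\}$. Choose $t\in[2\varepsilon,3\varepsilon]$ so that $g_\pm=g\pm tb$ vanish only on null sets. Since $b>0$, only countably many $t$ are excluded. For any measurable $\gamma:X\to(0,\frac1{6n}]$, we construct two distributions $\rho_\pm$ with
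$$\tilde f_{\rho_\pm}=\big(b+c_0g_\pm,\ b,\ \tfrac b2,\dots,\tfrac b2\big),\qquad
f_{\rho_\pm}=\tfrac1n\vec1+\gamma\operatorname{sgn}(g_\pm)(e_1-e_2).\tag{2}$$

Put $q_i=(n\tilde f^{(i)}_{\rho_\pm}-1)/(n-1)$. Since $c_0|g_\pm|\le1/30$, we have $q_1,q_2\in[\frac16,\frac{11}{12}]$. For $i\ge3$ we have $q_i\in[0,1]$, because $b/2\ge1/3\ge1/n$.

Given $x$, draw a uniform class $i_0$ and independent Bernoulli coins with means $q_1,\dots,q_n$. Set $\tilde y^{(i)}=1$ if $i=i_0$ or coin $i$ shows 1, and $\tilde y^{(i)}=0$ otherwise. This gives the first identity in (2).

Let $(i_*,i')=(1,2)$ if $g_\pm(x)>0$, and $(i_*,i')=(2,1)$ otherwise. If $i_0=i'$ and $\tilde y^{(i_*)}=1$, set $y=e_{i_*}$ with probability $n\gamma/q_{i_*}\le1$. In all remaining cases set $y=e_{i_0}$. This moves probability $\gamma$ from $i'$ to $i_*$, which gives the second identity. The true label is never rejected.

Assumption 1 follows from (2). Assumption 4 holds because $M/2+c_0(1+3M/2)\le M$.

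**Lemma 1.** *Every algorithm has expected excess error at least $\frac14\int_A\gamma$ under one of $\rho_+$ and $\rho_-$.*

*Proof.* We use Le Cam's two-point method. The mechanisms generating $(x,\tilde y)$ differ only in the first coin, whose means differ by at most $4c_0tb\le\varepsilon/12$. Since $q_1(1-q_1)\ge11/144$, the Kullback–Leibler divergence between the two sample laws is at most $m\varepsilon^2/11=1/11$. By Pinsker's inequality, the minimum of these laws has mass at least $1/2$.

On $A$ we have $g_+>0>g_-$, so the Bayes labels differ. Every non-Bayes label costs at least $\gamma(x)$. Thus the two excess errors of any classifier sum to at least $\int_A\gamma$. Integrating against the minimum of the sample laws proves the lemma. □

**Theorem 1.** *Under (1), for all $m,J\ge1$,*
$$\mathcal R_m(\mathcal P_J)\ge c\big(\omega_J(m^{-1/2})-3m^{-1/2}\big).$$

*Proof.* In Example 1, put
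$$s_Q=\min\Big\{|Q|,\int_Q|g_+|,\int_Q|g_-|\Big\}>0,\qquad t_Q=\min\{s_Q,|A\cap Q|\}.$$
Let $c_1=\min\{1/(12n),\alpha c_0/4\}$. With the convention $0/0=0$, take
$$\gamma=c_1\Big(\frac{s_Q}{|Q|}+\frac{t_Q}{|A\cap Q|}I_A\Big)\quad\text{on }Q.$$
Then $0<\gamma\le2c_1\le 1/(6n)$.

We check Assumption 2′. For the pair $\{1,2\}$, the set $X_1\cup X_2$ has full measure and $\int_Q2\gamma\le4c_1s_Q\le\alpha c_0\int_Q|g_\pm|$. For $j\ge3$ the set $X_j$ is null. On $X_i$ with $i\le2<j$, the true gap is $\gamma\le\alpha/3\le\alpha g_{ij}$. Hence $\rho_\pm\in\mathcal P_J$.

Finally, $\int_A\gamma\ge c_1\sum_Qt_Q$, and $t_Q\ge\min\{\int_Q|g|,|A\cap Q|\}-3\varepsilon|Q|$. Apply Lemma 1 and take the supremum over $g$. □

## §3 Comparison theorem and uniform consistency

The modulus $\omega_J$ also gives an upper bound. We split at a threshold, as is usual for plug-in rules; see Audibert and Tsybakov (2007) [1].

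**Theorem 2.** *(Comparison) For every distribution in $\mathcal P_J$, every measurable $f:X\to\mathbb R^n$ and every $\varepsilon>0$,*
$$R(S(f))-R(f_c)\le C\omega_J(\varepsilon)+\sum_{i\ne j}\big|\{|f^{(i)}-f^{(j)}-g_{ij}|>\varepsilon\}\big|.$$

*Proof.* Suppose $x\in X_i$ and $S(f(x))=e_j$ with $j\ne i$. Then $f^{(i)}(x)-f^{(j)}(x)\le0<g_{ij}(x)$. So either $|g_{ij}(x)|\le\varepsilon$, or $x$ lies in the set indexed by $(i,j)$ in the statement. The loss at any point is at most 1, so it remains to bound
$$\sum_{i\ne j}\int_{X_i\cap\{|g_{ij}|\le\varepsilon\}}(f_\rho^{(i)}-f_\rho^{(j)}).\tag{3}$$
The part of each integral over a cell $Q$ is at most $|Q\cap\{|g_{ij}|\le\varepsilon\}|$. By Assumption 2′ it is also at most $\alpha\int_Q|g_{ij}|$. With $B=\max\{1,2M\}$ we have $g_{ij}/B\in\mathcal G$. Therefore (3) is at most $n^2\max\{1,\alpha B\}\,\omega_J(\varepsilon)$. □

The classifier of [14] is $S(\tilde f_{\mathbf z})$, where
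$$\tilde f_{\mathbf z}=\arg\min_{f\in\mathcal H_K^n}\frac1m\sum_{l=1}^m|f(x_l)-\tilde y_l|^2+\lambda\sum_{i=1}^n\|f^{(i)}\|_K^2.$$
Let $\mathcal R_m^\lambda(\mathcal P)$ be its worst expected excess error over $\mathcal P$. Put
$$\bar r=\min\{2r,1\},\qquad\lambda_m=m^{-1/\bar r},\qquad N(\lambda)=\sum_l\min\{1,\mu_l/\lambda\}.$$
The next lemma uses exchangeability and leverage scores, in the manner of Forster and Warmuth (2002) [6] and Mourtada and Rosasco (2022) [12].

**Lemma 2.** *Under Assumption 4, for $\lambda,\varepsilon\in(0,1]$,*
$$\mathbb E\,\big|\{|\tilde f_{\mathbf z}^{(i)}-\tilde f_{\mathbf z}^{(j)}-g_{ij}|>\varepsilon\}\big|\le C\varepsilon^{-2}\big(\lambda^{\bar r}+N(\lambda)/m\big).$$
*If $K\in C^\infty$ and $\lambda=\lambda_m$, this is at most $C_\delta\varepsilon^{-2}m^{-1+\delta}$ for every $\delta\in(0,1)$.*

*Proof.* Put $g=g_{ij}$. By linearity, $\hat g=\tilde f_{\mathbf z}^{(i)}-\tilde f_{\mathbf z}^{(j)}$ is the scalar ridge fit to $u_l=\tilde y_l^{(i)}-\tilde y_l^{(j)}\in[-1,1]$. Add an independent uniform point $x_0$. Let $\mathbf K$ be the Gram matrix of $x_0,\dots,x_m$, let $H=\mathbf K(\mathbf K+m\lambda I)^{-1}$, and let $\mathbf g=(g(x_l))_{l=0}^m$.

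With penalty $m\lambda\|\cdot\|_K^2$, adding the observation $(x_0,\hat g(x_0))$ to the sum of squares does not change the minimizer. Hence
$$(1-H_{00})(\hat g(x_0)-g(x_0))=\sum_{l\ge1}H_{0l}(u_l-g(x_l))-((I-H)\mathbf g)_0.\tag{4}$$
Given the inputs, the sum is centered and has variance at most $(H^2)_{00}\le H_{00}$.

For every $h\in\mathcal H_K$ we have $|(I-H)\mathbf g|^2\le\sum_{l=0}^m(h-g)(x_l)^2+m\lambda\|h\|_K^2$. By exchangeability,
$$\mathbb E\,((I-H)\mathbf g)_0^2\le\inf_h\big(\|h-g\|_2^2+\lambda\|h\|_K^2\big)=\sum_l\frac{\lambda\langle g,\phi_l\rangle^2}{\lambda+\mu_l}\le C\lambda^{\bar r}.$$

Let $p$ be the number of eigenvalues $\mu_l\ge\lambda$. Mercer's expansion writes $\mathbf K=\mathbf K'+\mathbf K''$ with both parts positive semidefinite, $\operatorname{rank}\mathbf K'\le p$ and $\mathbb E\operatorname{tr}\mathbf K''=(m+1)\sum_{l>p}\mu_l$. Use $H\preceq I$ on the range of $\mathbf K'$, and $H\preceq\mathbf K/(m\lambda)$ on its orthogonal complement. This gives $\operatorname{tr}H\le p+\operatorname{tr}\mathbf K''/(m\lambda)$. By exchangeability, $\mathbb EH_{00}\le2N(\lambda)/m$.

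If $|\hat g(x_0)-g(x_0)|>\varepsilon$, then either $H_{00}>1/2$ or (4) exceeds $\varepsilon/2$ in absolute value. Markov's inequality proves the first assertion.

If $K\in C^\infty$, approximation of the unit ball by piecewise Taylor polynomials and the min–max principle give $\mu_l=O(l^{-a})$ for every $a$. Thus $N(\lambda)\le\lambda^{-s}\sum\mu_l^s\le C_s\lambda^{-s}$ for $s\in(0,1)$. Take $s=\delta\bar r$. □

**Theorem 3.** *Let $K\in C^\infty$ satisfy (1). For $\delta\in(0,1/2)$ and all $m,J\ge1$,*
$$c\big(\omega_J(m^{-1/2})-3m^{-1/2}\big)\le\mathcal R_m(\mathcal P_J)\le\mathcal R_m^{\lambda_m}(\mathcal P_J)\le C_\delta\big(\omega_J(m^{-1/2+\delta})+m^{-\delta}\big).$$

*Proof.* Combine Theorem 1 with Theorem 2 and Lemma 2 at $\varepsilon=m^{-1/2+\delta}$. □

**Definition 2.** *Given $r$ and $J$, the kernel has the unique continuation property if, on each cell, every $g\in\mathcal G$ is either zero almost everywhere or nonzero almost everywhere.*

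**Theorem 4.** *Fix $J$ and assume (1).*

*(a) With the unique continuation property, $\mathcal R_m^\lambda(\mathcal P_J)\to0$ whenever $\lambda\to0$ and $m\lambda\to\infty$. Without it, $\liminf_m\mathcal R_m(\mathcal P_J)>0$.*

*(b) If $K\in C^\infty$ and $\dim\mathcal H_K=\infty$, then $m^a\mathcal R_m(\mathcal P_J)\to\infty$ for every $a>0$.*

*Proof.* (a) If the property fails, then $\omega_J$ is bounded away from zero, and Theorem 1 applies.

Conversely, suppose that $\omega_J(\varepsilon)$ does not tend to zero with $\varepsilon$. Then there are a cell $Q$, a number $t>0$, functions $g_l\in\mathcal G$ and $\varepsilon_l\to0$ such that $\int_Q|g_l|\ge t$ and $|Q\cap\{|g_l|\le\varepsilon_l\}|\ge t$. The set $\mathcal G$ is compact in $L^2$, so a subsequence converges to some $g\in\mathcal G$. This limit has $\int_Q|g|\ge t$, and $|Q\cap\{|g|\le\eta\}|\ge t$ for every $\eta>0$. So the property fails.

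Thus the property implies $\omega_J(\varepsilon)\to0$. Now use Theorem 2, Lemma 2 and $N(\lambda)\le C/\lambda$.

(b) The eigenfunctions are smooth, and their restrictions to some cell $Q$ span an infinite-dimensional space. Vanishing to order $k$ at the center $x_Q$ imposes finitely many linear conditions. Hence some $g\in\mathcal G$ is not identically zero on $Q$ and satisfies $|g(x)|\le C_k|x-x_Q|^k$. This gives $\omega_J(\varepsilon)\ge c_k\varepsilon^{d/k}$ for $\varepsilon\le1$. Apply Theorem 1 with $k$ large. □

Now consider the kernels
$$K(x,x')=\int_{\mathbb R^d}e^{i\langle\xi,x-x'\rangle}e^{-W(|\xi|)}d\xi,\tag{5}$$
where $W\ge0$ is continuous and nondecreasing, and $W(t)/\log t\to\infty$. They are $C^\infty$. The space $\mathcal H_K$ consists of the restrictions to $X$ of real functions $u(x)=\int e^{i\langle\xi,x\rangle}\hat u(\xi)d\xi$ with $\int|\hat u|^2e^{W}<\infty$. The minimum of this integral over all extensions is $\|u\|_K^2$. In particular, $\mathcal H_K$ contains all band-limited real Schwartz functions and is dense in $C(X)$.

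We use Beurling's theorem [11, Chapter VII.B], also stated in [4, Theorem 1.1]: *if a finite complex measure $\mu$ on $\mathbb R$ satisfies $\int_0^\infty(1+t^2)^{-1}\log\big(1/|\mu|([t,\infty))\big)dt=\infty$, and its Fourier transform vanishes on a set of positive measure, then $\mu=0$.*

**Corollary 1.** *Fix $J$. Let $K$ be given by (5), let $r=1/2$, and assume (1). Then $\mathcal R_m(\mathcal P_J)\to0$ if and only if $\int_1^\infty W(t)t^{-2}dt=\infty$. If the integral is finite, then $\liminf_m\mathcal R_m(\mathcal P_J)>0$, and this also holds for $r<1/2$.*

*Proof.* Suppose the integral diverges, and let $u\in\mathcal H_K$ vanish on a set of positive volume. By Cauchy–Schwarz and $\int e^{-W/2}<\infty$, we have $\int_{|\xi|\ge t}|\hat u|\le C_ue^{-W(t)/4}$. The restriction of $u$ to a line parallel to an axis is the Fourier transform of a measure with the same tail bound. By Fubini's and Beurling's theorems, $u$ vanishes on $\mathbb R\times E$ for a set $E\subset\mathbb R^{d-1}$ of positive measure. Repeating this in the other coordinates gives $u=0$. So Theorem 4(a) gives consistency.

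If the integral converges, we use the classical product construction; see Ingham (1934) [7]. Put $V(t)=W(\sqrt d\,t)+(d+1)\log(1+t)$, and define $t_l$ by $V(t_l)=l$ for large $l$. Then $\sum1/t_l<\infty$, because $\int_1^\infty V(t)t^{-2}dt<\infty$. The function
$$F(t)=\prod_{l\ge l_0}\frac{\sin(et/t_l)}{et/t_l}$$
is the Fourier transform of a probability measure supported in $[-\eta,\eta]$, where $\eta=e\sum_{l\ge l_0}1/t_l$. Each factor with $t_l\le|t|$ has modulus at most $1/e$, so $|F(t)|\le Ce^{-V(|t|)}$.

Therefore $\hat u(\xi)=\prod_iF(\xi_i)$ satisfies $\int|\hat u|^2e^W<\infty$, and $u$ is nonzero and supported in $[-\eta,\eta]^d$. Take $l_0$ large and translate $u$ into the interior of a cell. For $r\le1/2$, a small multiple of this function belongs to $\mathcal G$. So unique continuation fails. □

## §4 Error analysis

In this section $K$ is given by (5) with $W(t)=(\sigma t)^\beta$ and $\sigma,\beta>0$. Up to a constant factor, $\beta=2$ gives the Gaussian kernel and $\beta=1$ gives $(\sigma^2+|x-x'|^2)^{-(d+1)/2}$. For $\beta>1$, put $\theta=1-1/\beta$ and $\nu=2r\theta$.

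**Theorem 5.** *Assume (1).*

*(a) Let $\beta=2$ and $r>0$, or let $\beta>1$ and $0<r\le1/2$. Let $J=J_m$ satisfy $\log J=o(\log m)$. Then both $\mathcal R_m(\mathcal P_J)$ and $\mathcal R_m^{\lambda_m}(\mathcal P_J)$ are*
$$\exp\Big(-(1+o(1))\sqrt{\tfrac12\log m\,\big(r\theta\log\log m+\log J\big)}\Big).$$

*(b) Let $\beta=1$ and $r=1/2$, and fix $J$. Then both quantities are*
$$\exp\Big(-(1+o(1))\sqrt{\tfrac12\Gamma\log m}\Big),\qquad\Gamma=\log\coth\frac{\pi\sqrt d}{2\sigma J}.$$

*(c) Let $\beta<1$ and $r\le1/2$, and fix $J$. Then $\liminf_m\mathcal R_m(\mathcal P_J)>0$.*

The proof needs three lemmas. For smooth $g$, put $|g|_k=\sup_{x\in X,|v|=1}|\partial_v^kg(x)|/k!$. When $\beta>1$, Cauchy–Schwarz and Stirling's formula give, for $k\ge1$,
$$|u|_k\le\frac{\|u\|_K}{k!}\Big(\int|\xi|^{2k}e^{-|\sigma\xi|^\beta}d\xi\Big)^{1/2}\le C^kk^{-\theta k}\|u\|_K.\tag{6}$$
For a polynomial $p$ of degree at most $l$, where $l\ge1$, let $|p|_*$ be the sum of the absolute values of its coefficients. Then
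$$|p|_*\le C^l\|p\|_1,\qquad|p|_k\le2^l|p|_*.\tag{7}$$
For the first inequality, expand $p$ in orthonormal tensor Legendre polynomials. At most $(l+1)^d$ occur, and each has sup norm and coefficient sum at most $C^l$. The second is Cauchy's estimate for $z\mapsto p(x+zv)$ on the unit disc.

The first lemma is a known form of the Remez inequality. It combines estimate (4.1) of Nazarov et al. (2004) [13] with the reduction to rays of Brudnyi and Ganzburg (1973) [2]. We include the proof because its nodes are used again.

**Lemma 3.** *Let $Q\subset X$ be a closed cube of diameter $D$, let $g\in C^k(X)$ with $k\ge1$, and let $h=|Q\cap\{|g|\le\varepsilon\}|>0$. Then, with $C$ depending only on $d$,*
$$\sup_Q|g|\le(C/h)^k\varepsilon+D^k|g|_k.$$

*Proof.* Let $x_0$ maximize $|g|$ on $Q$. In polar coordinates around $x_0$, we find a unit vector $v$ for which the closed set $\{t\ge0:x_0+tv\in Q,\ |g(x_0+tv)|\le\varepsilon\}$ has length at least $ch$. This set contains points $t_1<\dots<t_k$ with $t_l-t_{l'}\ge(l-l')ch/k$ for $l>l'$.

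Let $p$, of degree less than $k$, interpolate $t\mapsto g(x_0+tv)$ at these points. If $z\in\mathbb C$ is within distance $\Delta$ of every node, Lagrange's formula gives
$$|p(z)|\le\varepsilon\sum_{l=1}^k\frac{(\Delta k/(ch))^{k-1}}{(l-1)!\,(k-l)!}\le\varepsilon\Big(\frac{2e\Delta}{ch}\Big)^{k-1}.\tag{8}$$
Take $z=0$ and $\Delta=\sqrt d$. The interpolation remainder at 0 is at most $D^k|g|_k$. □

**Lemma 4.** *Let $\beta>1$ and $r>0$. There is $C$ such that, for all $g\in\mathcal G$, $k,J\ge1$, $\varepsilon>0$ and cells $Q$,*
$$|Q\cap\{|g|\le\varepsilon\}|\ge CJk^\nu\varepsilon^{1/k}\quad\Longrightarrow\quad\sup_Q|g|\le\Big(\frac C{Jk^\nu}\Big)^k.$$

*Proof.* For large $C$, the hypothesis makes the first term in Lemma 3 at most $(Jk^\nu)^{-k}$. It suffices to show that $g$ has a smooth version with
$$|g|_k\le C^kk^{-\nu k}.\tag{9}$$

Suppose $r\le1/2$. Let $\Pi_l$ be the orthogonal projection onto polynomials of degree less than $l$. Taylor's formula and (6) give $\|(I-\Pi_l)u\|_2\le\eta_l\|u\|_K$, where $\eta_l=C^ll^{-\theta l}$. Split the expansion of $g$ at the eigenvalue $\eta_l^2$. The part with larger eigenvalues has $K$-norm at most $\eta_l^{2r-1}$, and the rest has $L^2$-norm at most $\eta_l^{2r}$. Hence $\|(I-\Pi_l)g\|_2\le2\eta_l^{2r}$.

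It follows that $g=\Pi_1g+\sum_{l\ge1}p_l$, where $p_l=(\Pi_{l+1}-\Pi_l)g$ has degree at most $l$ and $\|p_l\|_2\le C^ll^{-\nu l}$. By (7), this series converges uniformly with all its derivatives, and
$$|g|_k\le\sum_{l\ge k}C^ll^{-\nu l}\le C^kk^{-\nu k}\sum_{j\ge0}C^j(j+1)^{-\nu j}.$$
This proves (9).

Suppose $r>1/2$. Hölder's inequality in the eigenbasis gives $\|g\|_K\le\|g\|_2^{1-1/(2r)}$. By (6),
$$|g|_k\le C^kk^{-\theta k}\|g\|_\infty^{1-1/(2r)}.\tag{10}$$
The hypothesis and Lemma 3, applied on all of $X$, give
$$\|g\|_\infty\le k^{-\nu k}+C^kk^{-\theta k}\|g\|_\infty^{1-1/(2r)}.$$
Whichever term on the right is larger, we obtain $\|g\|_\infty\le C^kk^{-\nu k}$. Substituting this into (10) gives (9). □

The next lemma supplies functions for which Lemma 4 is nearly sharp. Here $x_1$ denotes the first coordinate of $x$.

**Lemma 5.** *Let $\beta,r$ be as in Theorem 5(a), and let $\delta\in(0,1)$. For every sufficiently large $k$ there is $g\in\mathcal G$ such that $|g(x)|\le(Cx_1)^k$ on $X$ and*
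$$\int_{[0,1/J]^d}|g|\ge C^{-k}k^{-\nu k}J^{-(1+\delta)k-d-1}\qquad\text{for all }J\ge1.$$

*Proof.* Suppose $r\le1/2$. Fix a real Schwartz function $w$ with $\hat w$ supported in the unit ball and $1/2\le w\le1$ on $X$. Put
$$a=k^{-\theta},\qquad u(x)=\big(\sin(ax_1)/a\big)^kw(x).$$
Then $\hat u$ is supported in $|\xi|\le ka+1\le2k^{1/\beta}$, where $W\le Ck$. Plancherel's theorem gives $\|u\|_K\le C^ka^{-k}$. On $X$ we have $\frac12(x_1/2)^k\le u\le x_1^k$. Consequently,
$$\|u\|_{(r)}\le\|u\|_2^{1-2r}\|u\|_K^{2r}\le C^kk^{\nu k}.$$
The function $g=C^{-k}k^{-\nu k}u$ has the required properties.

Suppose $\beta=2$ and $r>1/2$, so that $\nu=r$. The kernel is the tensor power of
$$K_1(t,t')=c\,e^{-t^2/(4\sigma^2)}e^{-t'^2/(4\sigma^2)}\sum_{l\ge0}\frac{(tt')^l}{(2\sigma^2)^l\,l!}.$$
Let $(\zeta_l,\psi_l)$ be the eigenpairs of $K_1$ on $[0,1]$, in decreasing order. Since $K_1>0$, we can take $\psi_1\ge c>0$.

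For $v=p\,e^{-t^2/(4\sigma^2)}$ with $\deg p\le k$, the expansion of $K_1$ and (7) give $\|v\|_{K_1}^2\le C^kk^k\|v\|_2^2$. The max–min principle therefore gives
$$\zeta_{k+1}\ge C^{-k}k^{-k},$$
a weak form of the asymptotics of Widom (1964) [15].

By counting dimensions, choose $u\in\operatorname{span}(\psi_1,\dots,\psi_{k+1})$ with $\|u\|_2=1$ and $u(0)=\dots=u^{(k-1)}(0)=0$. Put
$$g(x)=c\,\zeta_{k+1}^r\,u(x_1)\psi_1(x_2)\cdots\psi_1(x_d).$$
Since $r>1/2$, the norm $\|\cdot\|_{(r)}$ controls both $\|\cdot\|_K$ and $\|\cdot\|_\infty$. So $g\in\mathcal G$ for a small $c$ independent of $k$. Taylor's formula and (6) give $|g(x)|\le(Cx_1)^k$.

For the integral, let $l=\lceil(1+\delta)k\rceil\le2k$, and let $p$ be the Taylor polynomial of $u$ at 0 of degree $l-1$. We have $\|u\|_{K_1}\le\zeta_{k+1}^{-1/2}$, so (6) gives
$$|u(t)-p(t)|\le C^kk^{-\delta k/2}t^l\qquad(0\le t\le1).\tag{11}$$
For large $k$ this implies $|p|_*\ge\|p\|_2\ge1/2$. Then $|p(\cdot/J)|_*\ge J^{-l}/2$, and (7) gives $\int_0^1|p(t/J)|dt\ge C^{-k}J^{-l}$. By (11), the remainder contributes at most $C^kk^{-\delta k/2}J^{-l}$. This is negligible for large $k$, uniformly in $J$. Thus $\int_0^{1/J}|u|\ge C^{-k}J^{-l-1}$, and the claim follows. □

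*Proof of Theorem 5.* Part (c) follows from Corollary 1. For the other parts we compute $\omega_J(\varepsilon)$ as $\ell=\log(1/\varepsilon)\to\infty$.

(a) Suppose $\log J=o(\ell)$, and put
$$\Lambda=\tfrac\nu2\log\ell+\log J,\qquad T=\sqrt{\ell\Lambda},\qquad k=\big\lceil\sqrt{\ell/\Lambda}\,\big\rceil.$$
Then $\Lambda\to\infty$, $k\to\infty$, and $\log(Jk^\nu)=\Lambda-\frac\nu2\log\Lambda+o(1)\sim\Lambda$. Hence
$$k\log(Jk^\nu)\sim\ell/k\sim T,\qquad k+\log J=o(T).$$
Applying Lemma 4 to every cell gives
$$\omega_J(\varepsilon)\le J^d\max\big\{CJk^\nu\varepsilon^{1/k},\ (C/(Jk^\nu))^k\big\}=e^{-(1+o(1))T}.$$
Applying Lemma 5 to the corner cell gives
$$\omega_J(\varepsilon)\ge\min\big\{cJ^{-d}\varepsilon^{1/k},\ C^{-k}k^{-\nu k}J^{-(1+\delta)k-d-1}\big\}\ge e^{-(1+\delta+o(1))T}.$$
Since $\delta$ is arbitrary, $\log(1/\omega_J(\varepsilon))\sim T$.

Insert this into Theorem 3 with $\ell=\frac12\log m$ and $\ell=(\frac12-\delta)\log m$. The polynomial terms there are negligible, because $T=o(\log m)$. Letting $\delta\to0$ proves (a).

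(b) Put $D=\sqrt d/J$ and $k=\lceil\sqrt{\ell/\Gamma}\,\rceil$. By Theorem 3, it suffices to show that $\log(1/\omega_J(\varepsilon))\sim\sqrt{\Gamma\ell}$.

For the upper bound on $\omega_J$, fix $0<a<\sigma/2$ and let constants depend on $a$. Take $g\in\mathcal G$ and a cell $Q$, with $h>0$, $x_0$, $v$ and $t_l$ as in Lemma 3. By Cauchy–Schwarz, $G(z)=g(x_0+zv)$ extends analytically to $|\operatorname{Im}z|<a$, with
$$|G|^2\le\int e^{(2a-\sigma)|\xi|}d\xi\le C.$$
The map $\varphi(z)=\tanh(\pi z/(4a))$ sends this strip conformally onto the unit disc. Put $q=\varphi(D)$. The nodes $\varphi(t_l)$ lie in $[0,q]$, and satisfy the same spacing bound as the $t_l$ with a smaller $c$.

Let $p$, of degree less than $k$, interpolate $F=G\circ\varphi^{-1}$ at these nodes. As in (8), $|p|\le(C/h)^k\varepsilon$ on the disc. Dividing $F-p$ by the Blaschke product of the nodes gives $|F(0)-p(0)|\le q^k\sup|F-p|$. Therefore
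$$\sup_Q|g|\le Cq^k+2(C/h)^k\varepsilon.$$
So either $h\le(C/q)\varepsilon^{1/k}$ or $\sup_Q|g|\le(C+2)q^k$. Thus $\omega_J(\varepsilon)\le C\max\{\varepsilon^{1/k},q^k\}$. As $a\uparrow\sigma/2$ we have $q\to e^{-\Gamma}$, which gives the upper bound.

For the lower bound, fix $0<\eta<D/2$. Let $v=(1,\dots,1)/\sqrt d$, let $w$ be as in Lemma 5, and put
$$u(x)=\tanh^k\Big(\frac{\pi(\langle x,v\rangle-\eta)}{2\sigma}\Big)w(x).$$
The transform $\hat u$ is supported within distance 1 of the line $\mathbb Rv$. There $e^{\sigma|\xi|}\le e^\sigma(e^{\sigma\langle\xi,v\rangle}+e^{-\sigma\langle\xi,v\rangle})$. Also $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$. A contour shift and Plancherel's theorem give
$$\|u\|_K^2\le C\sum_\pm\|u(\cdot\pm i\sigma v/2)\|_{L^2(\mathbb R^d)}^2\le C\sum_\pm\|w(\cdot\pm i\sigma v/2)\|_{L^2(\mathbb R^d)}^2.$$
This bound does not depend on $k$, so $g=cu\in\mathcal G$ with $c$ independent of $k$.

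On $Q=[0,1/J]^d$, the function $\langle x,v\rangle$ ranges over $[0,D]$. A slab around $\langle x,v\rangle=\eta$ and the corner $\langle x,v\rangle\ge D-\eta$ give, respectively,
$$|Q\cap\{|g|\le\varepsilon\}|\ge c_\eta\varepsilon^{1/k},\qquad\int_Q|g|\ge c_\eta\tanh^k\frac{\pi(D-2\eta)}{2\sigma}.$$
Letting $\ell\to\infty$ and then $\eta\to0$ proves (b). □

We now drop the gap condition. Let $\mathcal D_\tau$ consist of the distributions that satisfy Assumptions 1 and 4 and have $\|g_{ij}\|_1\ge\tau$ whenever $|X_i|>0$ and $j\ne i$. Since $g_{ij}>0$ on $X_i$, every distribution satisfying Assumptions 1 and 4 lies in $\mathcal D_\tau$ for some $\tau>0$.

**Theorem 6.** *Let $\beta,r$ be as in Theorem 5(a), and assume (1). For each $\tau>0$ there is $a>0$ with $\mathcal R_m^{\lambda_m}(\mathcal D_\tau)=O(m^{-a})$. Moreover, the lower and upper limits as $m\to\infty$ of*
$$\frac{-\log\mathcal R_m(\mathcal D_\tau)}{\log m}\qquad\text{and}\qquad\frac{-\log\mathcal R_m^{\lambda_m}(\mathcal D_\tau)}{\log m}$$
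*are all equal to $(r\theta+o(1))\log\log(1/\tau)/\log(1/\tau)$ as $\tau\to0$.*

*Proof.* Let $k$ be the least positive integer with $(C/k^\nu)^k<\tau/B$, where $C$ is from Lemma 4 and $B=\max\{1,2M\}$. When $|X_i|>0$, Lemma 4 with $J=1$, applied to $g_{ij}/B$, gives $|\{|g_{ij}|\le\varepsilon\}|\le Ck^\nu\varepsilon^{1/k}$. This bounds (3) without Assumption 2′. By Lemma 2,
$$\mathcal R_m^{\lambda_m}(\mathcal D_\tau)\le C_{\tau,\delta}\big(\varepsilon^{1/k}+\varepsilon^{-2}m^{-1+\delta}\big).$$
The choice $\varepsilon=m^{-(1-\delta)k/(2k+1)}$ gives $O(m^{-(1-\delta)/(2k+1)})$ for every $\delta\in(0,1)$.

For small $\tau$, let $k'$ be the largest integer with $c_0C^{-k'}k'^{-\nu k'}\ge2\tau$, where $C$ is now from Lemma 5. Use the function of that lemma, with order $k'$, in Example 1 with $\gamma=1/(6n)$. For large $m$ we have $\|g_{12}\|_1\ge\tau$, and $\|g_{ij}\|_1\ge1/4\ge\tau$ for $i\le2<j$. Hence $\rho_\pm\in\mathcal D_\tau$, and Lemma 1 gives $\mathcal R_m(\mathcal D_\tau)\ge c\,m^{-1/(2k')}$.

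All four limits therefore lie between $1/(2k+1)$ and $1/(2k')$. As $\tau\to0$, both $k$ and $k'$ are asymptotic to $\log(1/\tau)/(\nu\log\log(1/\tau))$. Since $\nu/2=r\theta$, the result follows. □

## §5 Comparisons and discussions

Theorem 3 of Nie et al. (2024) [14] gives a polynomial rate under Assumption 2. In our setting, Theorem 4 shows that no such theorem holds under Assumption 2′ on a fixed grid, for any algorithm and any $C^\infty$ kernel of infinite rank.

For the kernels of Theorem 5(a), even cells of side $m^{-o(1)}$ are too large. Cells of side $m^{-a}$ do restore a polynomial rate. Indeed, the functions in $\mathcal G$ are uniformly Lipschitz, so $|g|\le\varepsilon+C/J$ on every cell that meets $\{|g|\le\varepsilon\}$. Hence $\omega_J(\varepsilon)\le\varepsilon+C/J$, and Theorem 3 applies.

The closest statistical results concern posterior drift and label noise. Cai and Wei (2021) [3] found polynomial minimax rates for two classes under a pointwise relative signal exponent, a power version of Assumption 2. Zhu et al. (2024) [18] defined a multi-class relative signal strength; in their terms, Assumption 2 bounds it below by $1/\alpha$. They proved an irreducible error when the bound may fail on a set of given mass. They also obtained polynomial upper bounds by assuming polynomial control of the mass on which the relative signal is weak.

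We assume no such control, and no margin condition. The size of the weak region is derived from the kernel. This produces the criterion of Corollary 1 and rates that lie strictly between polynomial decay and irreducible error. We know of no earlier result of either kind for complementary or noisy labels.

The analytic background is classical. Several-variable forms of Beurling's theorem are given by Debnath and Sen (2020) [4]. Quantitative uniqueness for quasi-analytic classes is developed by Nazarov et al. (2004) [13] and Jaye and Mitkovski (2018) [9]. Kalavasis et al. (2024) [10] used polynomial anti-concentration in a different learning problem, the transfer between input distributions. Our contributions are the two-sided reduction of CLL to $\omega_J$ and the evaluation of $\log\omega_J$ on source balls with the exact leading constant.

The rates in Theorem 5 are sharp on the logarithmic scale, and we do not identify lower-order terms. The number of classes is fixed, and the lower bounds use complementary sets of variable size, as [14] permits. For $\beta>1$, $\beta\ne2$ and $r>1/2$, Lemma 4 still gives the upper bound of Theorem 5(a), but we have not proved a matching lower bound.

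## §6 Conclusions

For uniform inputs and a large enough source radius, the pointwise form of the gap condition in [14] is essential to its uniform polynomial rate with smooth kernels of infinite rank. Once the condition is averaged on a fixed grid, unique continuation decides whether uniformly consistent learning is possible. For the Gaussian kernel, the best possible error is $\exp(-(\frac12+o(1))\sqrt{r\log m\log\log m})$, and KRR attains it without knowing $\alpha$ or the grid.

## References

[1] J Y Audibert, A B Tsybakov. *Fast learning rates for plug-in classifiers*, Annals of Statistics, 2007, 35(2): 608-633.

[2] Yu Brudnyi, M Ganzburg. *An extremal problem for polynomials of n variables*, Izv Akad Nauk SSSR Ser Mat, 1973, 37: 344-355.

[3] T T Cai, H Wei. *Transfer learning for nonparametric classification: minimax rate and adaptive classifier*, Annals of Statistics, 2021, 49(1): 100-128.

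[4] S Debnath, S Sen. *Completeness of exponentials and Beurling's theorem on $\mathbb R^n$ and $\mathbb T^n$*, arXiv:2007.09458, 2020.

[5] L Feng, T Kaneko, B Han, G Niu, B An, M Sugiyama. *Learning with multiple complementary labels*, International Conference on Machine Learning, 2020, 3072-3081.

[6] J Forster, M K Warmuth. *Relative expected instantaneous loss bounds*, Journal of Computer and System Sciences, 2002, 64(1): 76-102.

[7] A E Ingham. *A note on Fourier transforms*, Journal of the London Mathematical Society, 1934, 9: 29-32.

[8] T Ishida, G Niu, W Hu, M Sugiyama. *Learning from complementary labels*, Neural Information Processing Systems, 2017.

[9] B Jaye, M Mitkovski. *Quantitative uniqueness properties for $L^2$ functions with fast decaying, or sparsely supported, Fourier transform*, arXiv:1808.02149, 2018.

[10] A Kalavasis, I Zadik, M Zampetakis. *Transfer learning beyond bounded density ratios*, arXiv:2403.11963, 2024.

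[11] P Koosis. *The Logarithmic Integral I*, Cambridge University Press, 1988.

[12] J Mourtada, L Rosasco. *An elementary analysis of ridge regression with random design*, Comptes Rendus Mathématique, 2022, 360: 1055-1063.

[13] F Nazarov, M Sodin, A Volberg. *Lower bounds for quasianalytic functions, I. How to control smooth functions*, Mathematica Scandinavica, 2004, 95: 59-79; arXiv:math/0208233.

[14] W L Nie, C Wang, Z H Xie. *Convergence analysis for complementary-label learning with kernel ridge regression*, Appl Math J Chinese Univ, 2024, 39(3): 533-544.

[15] H Widom. *Asymptotic behavior of the eigenvalues of certain integral equations II*, Archive for Rational Mechanics and Analysis, 1964, 17: 215-229.

[16] X Yu, T Liu, M Gong, D Tao. *Learning with biased complementary labels*, European Conference on Computer Vision, 2018.

[17] D X Zhou. *Capacity of reproducing kernel spaces in learning theory*, IEEE Transactions on Information Theory, 2003, 49(7): 1743-1752.

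[18] Y Zhu, J Zhang, A Gangrade, C Scott. *Label noise: ignorance is bliss*, Neural Information Processing Systems, 2024; arXiv:2411.00079.
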